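\documentclass[onecolumn]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\nm}[1]{[\![#1]\!]}
\newcommand{\rn}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Sharp Rates for Periodic Decentralized Momentum SGD:\\
When Local Momentum Saves Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In periodic decentralized momentum SGD (PD-SGDM), $K$ workers take heavy-ball steps and gossip their models every $p$ iterations. The existing non-convex guarantee needs bounded gradients and shows no gain from momentum. We determine the worst-case rate of the unmodified method up to absolute constants, for every momentum coefficient and the best step size. The upper bound holds on every network without bounded gradients, and the matching lower bound holds on all lazy vertex-transitive networks. For similar data, tuned momentum changes the time needed for linear speedup from $K\|\bt\|_1^2$ to $K\|\bt\|_2^2$, where $\bt$ lists the relaxation times of the network. On an expander, $T$ iterations then need $\Theta(K\sqrt T)$ communication rounds instead of $\Theta(K^{3/2}\sqrt T)$. For the compressed variant, we improve the effective spectral gap from $\rho^2\delta$ to $\rho\delta$ and give a matching lower bound. We also prove that exchanging the momentum overcomes the lower bound for PD-SGDM.
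\end{abstract}

\section{Introduction}
In decentralized training, $K\ge2$ workers that talk only to their neighbors solve
\begin{equation}\label{eq:problem}
\min_{\x\in\R^d} f(\x)=\frac1K\sum_{k=1}^K f^{(k)}(\x),\qquad
f^{(k)}(\x)=\E_{\xi\sim\mathcal D^{(k)}}F^{(k)}(\x;\xi),
\end{equation}
where each $f^{(k)}$ is $L$-smooth and possibly non-convex. Gao and Huang \cite{gao} proposed PD-SGDM for this problem. Each worker runs momentum SGD with step size $\eta$ and coefficient $\mu$. Models are mixed every $p$ iterations, and the momentum stays local. Put $\ell=\eta L/(1-\mu)$. For $\ell<(1-\mu)/2$, their main theorem bounds the average squared gradient norm over $T$ iterations by
\begin{equation}\label{eq:old}
O\Big(\frac{L\Delta}{\ell T}+\frac{\ell\sigma^2}{(1-\mu)K}+\frac{\ell^2p^2G^2}{\rho^2}\Big).
\end{equation}
Here $\Delta$ is the initial optimality gap, $\sigma^2$ the gradient variance, $G$ a bound on all stochastic gradient norms, and $\rho$ the spectral gap. This gives linear speedup once $T\gtrsim K^3p^4/\rho^4$.

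At a fixed $\ell$, the bound (\ref{eq:old}) is best when $\mu$ is zero. It is still the guarantee quoted for PD-SGDM in \cite{lmt}, which points out that it establishes no benefit of momentum. Later gains from momentum were proved for algorithms that track or synchronize it \cite{cheng,dsmt,lmt,mtdao}. This leaves two questions. Can purely local momentum save communication? And exactly when does PD-SGDM achieve linear speedup?

We answer both. Let $\lambda_2,\dots,\lambda_K$ be the nontrivial eigenvalues of the mixing matrix, let $\bt$ have entries $\tau_j=p/(1-|\lambda_j|)$, and let $\zeta$ measure data heterogeneity. Our contributions are the following.
\begin{itemize}
\item We remove the bounded gradient assumption and the factor $1/(1-\mu)$ from (\ref{eq:old}). We replace $p^2G^2/\rho^2$ by
$\frac{\sigma^2}{K}\sum_j\min\{\tau_j,(1-\mu)\tau_j^2\}+p^2\zeta^2/\rho^2$,
which \emph{decreases} as the momentum grows (Theorem~\ref{thm:upper}).
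\item We prove a matching lower bound that covers all step sizes and momentum coefficients (Theorem~\ref{thm:lower}). Tuned PD-SGDM has linear speedup if and only if $T\gtrsim K\|\bt\|_2^2+K^3\zeta^4p^4/\rho^4$. For any fixed $\mu$, the first term becomes $K\|\bt\|_1^2$, which can be of order $K$ times larger. Nesterov and multi-timescale local momentum cannot improve the tuned rate near or beyond this threshold (Theorem~\ref{thm:rules}).
\item For the compressed method CPD-SGDM of \cite{gao}, we show that a $\delta$-contraction costs only the substitution of $p/\delta$ for $p$ in the tuned rate (Theorem~\ref{thm:comp}).
\item We show that gossiping the momentum gives polynomially longer periods than any tuning of PD-SGDM, also for heterogeneous data (Theorem~\ref{thm:sync}).
\end{itemize}

\section{Related Works}
\textbf{Decentralized Training}. Linear speedup of non-convex decentralized SGD goes back to \cite{lian}. Takezawa, Koloskova and Stich \cite{takezawa} expressed its noise term through the whole spectrum. Our bound at $\mu=0$ is the periodic analogue of theirs. With multi-round gossip and large batches, the transient time can be reduced to the nearly optimal $\tilde O(K/\rho)$ \cite{lu,yuan}. Without these devices, the momentum tracking methods DSMT \cite{dsmt} and LMT \cite{lmt} reach $O(K^{5/3}/\rho)$ for $p=O(1)$ and arbitrary heterogeneity. These are different algorithms. Our sharpness claims concern PD-SGDM and its relatives, and we do not claim optimality among all decentralized methods.

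\textbf{Periodic Communication}. Koloskova et al.\ \cite{unified} bound periodic decentralized SGD with the drift coefficient $\sigma^2p/\rho+\zeta^2p^2/\rho^2$. Yu, Jin and Yang \cite{yu} analyze methods that average the momentum as well, with no gain over SGD. The work closest to ours is MT-DAO \cite{mtdao}, which observes that slow momentum has small variance. For a server with random synchronization times, its drift coefficient has order $p^2\min\{1,(1-\mu)p\}$ when the momentum is synchronized with the model. It has order $p^2$ for every $\mu$ when the momentum stays local. Taking $1-\mu$ proportional to the effective step size in order to filter noise is an idea from \cite{karimireddy,fatkhullin,dsmt}. Our lower bound uses the asymmetric quadratic of \cite{woodworth,glasgow}, who bound function values of convex local SGD without momentum.

\textbf{Compressed Communication}. CPD-SGDM uses the protocol of CHOCO-SGD \cite{choco,chocodl} and inherits its effective gap $\rho^2\delta$. The same gap appears in the linear speedup theorem for SQuARM-SGD \cite{squarm}, which also assumes a gradient bound. The analysis of the protocol was sharpened for pure averaging in \cite{zhang}, and PowerGossip \cite{powergossip} attains $\rho\delta$ for linear projections. MoTEF \cite{motef} handles arbitrary heterogeneity by tracking, and its bound gives the transient time $O(K^3/(\delta^4\rho^{10}))$. We allow every compressor of the following kind.

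\begin{definition}
A possibly random map $Q:\R^d\to\R^d$ is a $\delta$-contraction, $0<\delta\le1$, if $\E\|\x-Q(\x)\|^2\le(1-\delta)\|\x\|^2$ for all $\x$. Each call uses fresh randomness.
\end{definition}

\section{Preliminaries}
\subsection{Notations}
Worker $k$ holds $\x_t^{(k)}$ at iteration $t$, and $\bar\x_t$ is the average model. All workers start at $\x_0$. We write
\[
\A=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\x_t)\|^2,\qquad
\beta=1-\mu,\qquad \alpha=\frac\eta\beta,\qquad \ell=\alpha L,\qquad \theta=\frac{L\Delta}T .
\]
The letters $c,C$ denote positive absolute constants that may change between lines. When discussing linear speedup we set $L\Delta=\sigma=1$. The \emph{transient time} is then the order of $T$ from which $\A=O(1/\sqrt{KT})$.

\subsection{Decentralized Training}
The network is described by a matrix $W=[w_{kj}]$, with $w_{kj}=0$ for distinct workers that are not neighbors.
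\begin{assumption}\label{as:graph}
$W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_K|$.
\end{assumption}
We put $\rho=1-|\lambda_2|$ and
\begin{equation}\label{eq:tau}
\tau_j=\frac p{1-|\lambda_j|},\quad \bt=(\tau_2,\dots,\tau_K),\quad \tau=\max_j\tau_j,\quad
N_\mu=\frac1K\sum_{j=2}^K\min\{\tau_j,\beta\tau_j^2\}.
\end{equation}

\subsection{Assumption}
\begin{assumption}\label{as:smooth}
Each $\nabla f^{(k)}$ is $L$-Lipschitz, and $f(\x_0)-\inf f\le\Delta$, where $L,\Delta>0$.
\end{assumption}
\begin{assumption}\label{as:var}
Samples are independent across workers and iterations. The stochastic gradients are unbiased and satisfy $\E\|\nabla F^{(k)}(\x;\xi)-\nabla f^{(k)}(\x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:het}
For all $\x$, $\frac1K\sum_k\|\nabla f^{(k)}(\x)-\nabla f(\x)\|^2\le\zeta^2+B^2\|\nabla f(\x)\|^2$.
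\end{assumption}
Assumption~\ref{as:het} is the dissimilarity condition of \cite{unified}. The gradient bound of \cite{gao} implies it with $\zeta=G$ and $B=0$. The next assumption is used only for lower bounds.
\begin{assumption}\label{as:sym}
$p\ge2$, $W$ is positive semidefinite, and every power of $W$ has a constant diagonal.
\end{assumption}
The conditions on $W$ hold for lazy uniform weights on every vertex-transitive graph, such as a ring, torus, hypercube or Cayley expander. They also hold for $(1-\rho)I+\frac\rho K\mathbf 1\mathbf 1^T$, which maximizes every $\tau_j$ for given $K$ and $\rho$. Our results therefore also determine the worst case over all networks with a given size and gap.

\section{Methodology}
\subsection{Periodic Decentralized Momentum SGD}
Algorithm~\ref{alg:pd} is the method of \cite{gao}, which we analyze without change.

\begin{algorithm}[h]
\caption{PD-SGDM \cite{gao}, on worker $k$}\label{alg:pd}
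\begin{algorithmic}[1]
\REQUIRE $\x_0^{(k)}=\x_0$, $\mathbf m_{-1}^{(k)}=\mathbf 0$, $p\ge1$, $\eta>0$, $0\le\mu<1$.
\FOR{$t=0,\dots,T-1$}
\STATE $\mathbf m_t^{(k)}=\mu\mathbf m_{t-1}^{(k)}+\nabla F^{(k)}(\x_t^{(k)};\xi_t^{(k)})$
\STATE $\x_{t+1/2}^{(k)}=\x_t^{(k)}-\eta\mathbf m_t^{(k)}$
\STATE $\x_{t+1}^{(k)}=\sum_jw_{kj}\x_{t+1/2}^{(j)}$ if $p$ divides $t+1$, and $\x_{t+1}^{(k)}=\x_{t+1/2}^{(k)}$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

Momentum releases a noise sample into the model over about $1/\beta$ iterations. Gossip removes its $j$-th eigencomponent within about $\tau_j$ iterations. When $\beta\tau_j<1$, only a fraction $\beta\tau_j$ of that component is present at any one time. The quantity $N_\mu$ records this effect.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:graph}--\ref{as:het}, if $\ell\le\min\{\frac{1-\mu}2,\frac1{10(1+B)\tau}\}$, then PD-SGDM satisfies $\A\le236\,\Psi_\mu(\ell)$, where
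\[
\Psi_\mu(\ell)=\frac{L\Delta}{\ell T}+\frac{\ell\sigma^2}K+\ell^2\big(\sigma^2N_\mu+\zeta^2\tau^2\big).
\]
\end{theorem}
Supplement~\ref{sec:p1} contains the proof.

\begin{remark}
Theorem~\ref{thm:upper} implies (\ref{eq:old}). Under the gradient bound we may take $B=0$ and $\sigma,\zeta\le G$, and $N_\mu\le\tau^2$ always holds. In the remaining range $\ell\tau>1/10$, the bound (\ref{eq:old}) follows from $\A\le G^2$.
\end{remark}

Fix $W,p,T,L,\Delta,\sigma,\zeta$. Let $\Err(\eta,\mu)$ be the supremum of $\A$ over all problems, in any dimension, that satisfy Assumptions~\ref{as:smooth}--\ref{as:het} with $B=1$.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:graph} and~\ref{as:sym}, for all $T\ge1$, $\eta>0$ and $0\le\mu<1$,
\[
\Err(\eta,\mu)\ge c\min\{L\Delta,\Psi_\mu(\ell_*)\},\qquad \ell_*=\min\{\ell,\,1-\mu,\,1/\tau\}.
\]
\end{theorem}
Supplement~\ref{sec:p2} contains the proof. The cap $L\Delta$ is the error of not moving, since $\|\nabla f(\x_0)\|^2\le2L\Delta$. The two theorems determine the tuned rates.

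\begin{corollary}\label{cor:rate}
Define
\begin{align*}
R_\mu&=\sqrt{\frac{\sigma^2\theta}K}+(\sigma^2N_\mu)^{1/3}\theta^{2/3}+(\zeta\tau\theta)^{2/3}+\Big(\tau+\frac1{1-\mu}\Big)\theta,\\
R_*&=\sqrt{\frac{\sigma^2\theta}K}+\Big(\frac{\sigma^2\|\bt\|_2^2}K\Big)^{1/4}\theta^{3/4}+(\zeta\tau\theta)^{2/3}+\tau\theta .
\end{align*}
Under Assumptions~\ref{as:graph} and~\ref{as:sym},
\[
c\min\{L\Delta,R_\mu\}\le\inf_\eta\Err(\eta,\mu)\le CR_\mu,\qquad
c\min\{L\Delta,R_*\}\le\inf_{\eta,\mu}\Err(\eta,\mu)\le CR_* .
\]
The upper bounds do not need Assumption~\ref{as:sym}. The second is attained with $1-\mu=2\ell$.
\end{corollary}

\begin{remark}
The transient time is
\[
\Theta\big(K\|\bt\|_1^2+K^3\zeta^4\tau^4\big)\ \text{ for fixed }\mu,\qquad
\Theta\big(K\|\bt\|_2^2+K^3\zeta^4\tau^4\big)\ \text{ for tuned }\mu .
\]
The tuned value has $1-\mu$ of order $\sqrt{K/T}$. For $\zeta=0$ and the worst network with gap $\rho$, the longest period with linear speedup grows from order $\rho\sqrt T/K^{3/2}$ to order $\rho\sqrt T/K$. For $\zeta=\Theta(1)$, it has order $\rho T^{1/4}/K^{3/4}$ even with tuned momentum.
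\end{remark}

One may ask whether another form of local momentum does better. Replace Lines 2--3 by
\begin{equation}\label{eq:rule}
\x_{t+1/2}^{(k)}=\x_t^{(k)}-\sum_{s=0}^th_{t-s}\nabla F^{(k)}(\x_s^{(k)};\xi_s^{(k)}),\qquad h_0\ge h_1\ge\dots\ge0,\quad h_0>0 .
\end{equation}
PD-SGDM has $h_n=\eta\mu^n$. Nesterov momentum, moving averages, and nonnegative mixtures of momenta with different coefficients also have this form.

\begin{theorem}\label{thm:rules}
Let Assumptions~\ref{as:graph} and~\ref{as:sym} hold, $\sigma>0$, and $T\ge\max\{2^{18}\tau,K\tau^2L\Delta/\sigma^2\}$. Then every rule (\ref{eq:rule}) has worst-case error $\Err\ge c\min\{L\Delta,R_*\}$.
\end{theorem}
Corollary~\ref{cor:rate} and Theorem~\ref{thm:rules} are proved in Supplement~\ref{sec:p2}.

\subsection{Communication-Efficient Periodic Decentralized Momentum SGD}
CPD-SGDM \cite{gao} keeps public copies $\hat\x^{(k)}$, which we initialize at $\x_0$. They change only when $p$ divides $t+1$. At those iterations, Line 4 is replaced by
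\[
\x_{t+1}^{(k)}=\x_{t+1/2}^{(k)}+\gamma\sum_jw_{kj}\big(\hat\x_t^{(j)}-\hat\x_t^{(k)}\big),\qquad
\hat\x_{t+1}^{(k)}=\hat\x_t^{(k)}+Q\big(\x_{t+1}^{(k)}-\hat\x_t^{(k)}\big).
\]
The analysis in \cite{gao} uses a consensus step $\gamma$ proportional to $\rho\delta$. We show that the factor $\rho$ is unnecessary. Let $\kappa=\|I-W\|_2\le2$. In this subsection, $\bt,\tau,N_\mu,\Psi_\mu$ and $R_*$ are computed from
\begin{equation}\label{eq:taucomp}
\tau_j=\frac p{\gamma(1-\lambda_j)} .
\end{equation}

\begin{theorem}\label{thm:comp}
Let Assumption~\ref{as:graph} hold.
\begin{itemize}
\item[(a)] Under Assumptions~\ref{as:smooth}--\ref{as:het}, if $\gamma\kappa\le\delta/8$ and $\ell\le\min\{\frac\beta2,\frac1{30(1+B)\tau}\}$, then CPD-SGDM with any $\delta$-contraction satisfies
\[
\A\le C\Big(\Psi_\mu(\ell)+\frac{\ell^2\sigma^2\min\{p,\beta p^2\}}{\delta^2}\Big).
\]
\item[(b)] Under Assumption~\ref{as:sym}, if $\gamma\kappa\le1$, the bound of Theorem~\ref{thm:lower} holds for CPD-SGDM with $Q$ the identity.
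\item[(c)] If $\gamma\kappa>2\delta$ and $\sigma>0$, there are a $\delta$-contraction and a problem with identical data on which, for all $\eta$ and $\mu$, $\sum_k\E\|\x_t^{(k)}-\bar\x_t\|^2$ grows exponentially along a subsequence.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:comp}
Let Assumptions~\ref{as:graph}--\ref{as:het} hold with $B=1$, and compute $R_*$ at $\gamma=\delta/(8\kappa)$. With this $\gamma$ and tuned $\eta,\mu$, CPD-SGDM satisfies $\A\le CR_*$. Under Assumption~\ref{as:sym}, every choice of $\eta$, $\mu$ and $\gamma\le\min\{2\delta,1\}/\kappa$ has worst-case error at least $c\min\{L\Delta,R_*\}$.
\end{corollary}
Both statements are proved in Supplement~\ref{sec:p3}.

\begin{remark}
The transient time is $O\big(K^2p^2/(\rho\delta)^2+K^3\zeta^4p^4/(\rho\delta)^4\big)$. Theorem 2 of \cite{gao} gives $O\big(K^3G^4p^4/(\rho^2\delta)^4\big)$. Thus a factor $\rho^{-4}$ is saved even when $\zeta=G$.
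\end{remark}

\subsection{Periodic Communication of the Momentum}
PD-SGDM keeps its momentum local to avoid the larger messages of \cite{yu}. We now measure the cost of that choice. Fix $r\ge1$. Each worker holds a state $\mathbf s=(\x,\mathbf u_1,\dots,\mathbf u_r)$, with the buffers $\mathbf u_i$ initially zero. In every iteration it draws one stochastic gradient $\mathbf u_0$ and sets
\begin{equation}\label{eq:cascade}
\mathbf u_i\leftarrow\mu\mathbf u_i+\beta\mathbf u_{i-1}\quad(i=1,\dots,r\text{ in order}),\qquad \x\leftarrow\x-\alpha\mathbf u_r .
\end{equation}
Every $p$ iterations, the whole state is mixed with $W$. For $r=1$ this is PD-SGDM with the momentum averaging of \cite{yu}. Two stacked buffers were used for error feedback in \cite{fatkhullin}.

The mixing can also be accelerated as in \cite{liumorse,lmt}. Each worker keeps a second state $\tilde{\mathbf s}$, initially equal to $\mathbf s$, which follows (\ref{eq:cascade}) with the same $\mathbf u_0$. With $\omega=(1-\sqrt\rho)^2$, a communication round sets
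\begin{equation}\label{eq:acc}
(\mathbf s^{(k)},\tilde{\mathbf s}^{(k)})\leftarrow\Big((1+\omega)\sum_jw_{kj}\mathbf s^{(j)}-\omega\tilde{\mathbf s}^{(k)},\ \mathbf s^{(k)}\Big).
\end{equation}

\begin{theorem}\label{thm:sync}
Let $q=2r+1$ and let $\tau_j$ be as in (\ref{eq:tau}). Under Assumptions~\ref{as:graph}--\ref{as:het}, if $\ell\le\frac1{70r(1+B)\tau}$ and $\beta=2r\ell$, then
\[
\A\le C_r\Big(\frac{L\Delta}{\ell T}+\frac{\ell\sigma^2}K+\ell^{q+1}\Big(\frac{\sigma^2\|\bt\|_q^q}K+\zeta^2\tau^{q+1}\Big)\Big),
\]
where $C_r$ depends only on $r$. If $W$ is positive semidefinite and (\ref{eq:acc}) is used, the statement holds with every $\tau_j$ replaced by $2p/\sqrt\rho$.
\end{theorem}
Supplement~\ref{sec:p4} contains the proof.

\begin{remark}
For $B=O(1)$, the choice $\ell=\sqrt{K/T}$ gives the transient time $O\big(K\|\bt\|_q^2+K\tau^2(K\tau\zeta^2)^{2/q}\big)$. For $r=1$ and $\zeta=\Theta(1)$, periods of order $\rho T^{3/8}/K^{5/8}$ are allowed, so doubling the message size saves a polynomial factor in rounds. With (\ref{eq:acc}), $p,\zeta=O(1)$ and $1/\rho=O(K^2)$, the transient time is $O(K^{1+4/q}/\rho)$. For $r\ge3$ this is below the $K^{5/3}/\rho$ of \cite{dsmt,lmt}, still with no inner loop and one sample per iteration. Those methods, however, do not need Assumption~\ref{as:het}.
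\end{remark}

\section{Examples}
We report no training experiments. Table~\ref{tab} evaluates Corollary~\ref{cor:rate} for lazy uniform weights and $\zeta=0$. On an expander, every $\tau_j$ has order $p$. On the $m$-dimensional hypercube, the value $pm/i$ occurs $\binom mi$ times. On a torus of side $n$, the entries of $\bt$ have order $pn^2/\|\mathbf k\|^2$, where $\mathbf k$ ranges over the nonzero frequencies.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Network & Bound of \cite{gao} & Fixed $\mu$ (sharp) & Tuned $\mu$ (sharp)\\
\hline
Complete graph, Cayley expander & $K^3p^4$ & $K^3p^2$ & $K^2p^2$\\
Hypercube & $K^3p^4\log^4K$ & $K^3p^2$ & $K^2p^2$\\
3-dimensional torus & $K^{17/3}p^4$ & $K^3p^2$ & $K^{7/3}p^2$\\
2-dimensional torus & $K^7p^4$ & $K^3p^2\log^2K$ & $K^3p^2$\\
Ring & $K^{11}p^4$ & $K^5p^2$ & $K^5p^2$\\
\hline
\end{tabular}
\caption{Transient times of PD-SGDM for $\zeta=0$. The first bound takes $G=\Theta(1)$.}\label{tab}
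\end{table}

The gain from momentum is $\|\bt\|_1^2/\|\bt\|_2^2$, the effective number of eigenmodes that contribute to the drift. It has order $K$ on an expander and is bounded on a ring.

\section{Conclusions}
We determined the tuned worst-case rate of PD-SGDM and a necessary and sufficient condition for its linear speedup. Local momentum reduces the drift caused by noise. It leaves the drift caused by heterogeneity unchanged, whereas communicated momentum reduces both. Compression multiplies the effective period by $O(1/\delta)$. Our lower bounds assume constant parameters and Assumption~\ref{as:sym}. They do not cover time-varying schedules or individual irregular networks.

\section{Supplement}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:p1}
Let $X_t,\Gamma_t,Z_t\in\R^{d\times K}$ have as $k$-th columns the model $\x_t^{(k)}$, the gradient $\nabla f^{(k)}(\x_t^{(k)})$, and the noise in the stochastic gradient. A bar denotes the average column. Put $J=\mathbf 1\mathbf 1^T/K$ and $D_t=X_t(I-J)$. For a matrix $Y$ with $m$ columns, and for a random sequence of such matrices, define the norms
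\[
|Y|^2=\frac1m\|Y\|_F^2,\qquad \nm Y^2=\frac1T\sum_{t=0}^{T-1}\E|Y_t|^2 .
\]
All sequences below have finite norm by Assumptions~\ref{as:smooth} and~\ref{as:var}. We bound whole trajectories in terms of each other, in the style of the small-gain argument of \cite{nedic}.

For a rule (\ref{eq:rule}), let $S_n=h_0+\dots+h_{n-1}$. Let $n(t,i)=\lfloor t/p\rfloor-\lfloor i/p\rfloor$ be the number of mixings applied to the $i$-th update by time $t$. Unrolling the recursion, with $0^0=1$, gives
\begin{equation}\label{eq:unroll}
X_t=X_0-\sum_{s<t}(\Gamma_s+Z_s)\,g_{t,s}(W),\qquad g_{t,s}(\lambda)=\sum_{i=s}^{t-1}h_{i-s}\lambda^{n(t,i)} .
\end{equation}
Note that $g_{t,s}(1)=S_{t-s}$. For PD-SGDM, $S_n=\alpha(1-\mu^n)$.

\begin{lemma}\label{lem:filter}
Let $g_{t,s}$, $0\le s<t<T$, be any deterministic polynomials. Suppose that, for each $j\ge2$, the array $(|g_{t,s}(\lambda_j)|)_{t,s}$ has row and column sums at most $\Lambda_j$ and entries at most $M_j$. Then $(\mathcal GY)_t=\sum_{s<t}Y_sg_{t,s}(W)(I-J)$ satisfies
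\[
\nm{\mathcal GY}\le\max_{j\ge2}\Lambda_j\,\nm{Y(I-J)}\quad\text{for every }Y,\qquad
\nm{\mathcal GZ}^2\le\frac{\sigma^2}K\sum_{j\ge2}\Lambda_jM_j .
\]
\end{lemma}
\begin{proof}
Let $v_j$ be orthonormal eigenvectors of $W$, so that $|Y(I-J)|^2=\frac1K\sum_{j\ge2}\|Yv_j\|^2$. By Cauchy--Schwarz,
\[
\Big\|\sum_sg_{t,s}(\lambda_j)Y_sv_j\Big\|^2\le\Lambda_j\sum_s|g_{t,s}(\lambda_j)|\,\|Y_sv_j\|^2 .
\]
Summing over $t$ and $j$ proves the first claim. Given the past, the columns of $Z_s$ are centered and independent. Hence the $Z_sv_j$ are martingale differences with $\E\|Z_sv_j\|^2\le\sigma^2$. Therefore $\E\|(\mathcal GZ)_tv_j\|^2\le\sigma^2\sum_sg_{t,s}(\lambda_j)^2\le\sigma^2\Lambda_jM_j$.
\end{proof}

For fixed $t$, each value of $n(t,i)$ occurs for at most $p$ indices $i$, and likewise with the roles reversed. So the sum of $|\lambda_j|^{n(t,i)}$ over either index is at most $\tau_j$. For (\ref{eq:unroll}) we may thus take
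\begin{equation}\label{eq:gains}
\Lambda_j=S_T\tau_j,\qquad M_j=\min\{S_T,h_0\tau_j\}.
\end{equation}

\begin{lemma}\label{lem:master}
Let $\ell\le1/8$. Suppose that
$\bar\x_t=\x_0-\alpha\sum_{s<t}(1-\psi_{t-s})(\bar\Gamma_s+\bar Z_s)$
for numbers $\psi_n\in[0,1]$ with $\ell\sum_{n\ge1}\psi_n\le1/2$. Suppose also that $L\nm D\le\vartheta\nm\Gamma+\nu$ with $\vartheta(1+B)\le1/10$. Then
\[
\A\le236\,(\Phi^2+\vartheta^2\zeta^2+\nu^2),\qquad\text{where }\ \Phi^2=\frac\theta\ell+\frac{\ell\sigma^2}K .
\]
\end{lemma}
\begin{proof}
Write $\mathsf D=L\nm D$. As in \cite{yu}, let $\z_t=\x_0-\alpha\sum_{s<t}(\bar\Gamma_s+\bar Z_s)$. Then $\bar\x_t-\z_t=\alpha\sum_{s<t}\psi_{t-s}(\bar\Gamma_s+\bar Z_s)$. Young's convolution inequality for the gradients and orthogonality for the noise give
\[
L\nm{\bar\x-\z}\le\ell\sum_n\psi_n\,\nm{\bar\Gamma}+\ell\sigma\Big(\frac1K\sum_n\psi_n^2\Big)^{1/2}
\le\frac12\nm{\bar\Gamma}+\sigma\sqrt{\frac\ell{2K}} .
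\]
Smoothness and the inequality $2\langle u,v\rangle\ge\|v\|^2-\|u-v\|^2$ give
\[
\E f(\z_{t+1})\le\E f(\z_t)-\frac\alpha2\,\E\Big[(1-\ell)\|\bar\Gamma_t\|^2-\|\nabla f(\z_t)-\bar\Gamma_t\|^2-\frac{\ell\sigma^2}K\Big].
\]
Sum over $t$ and use $\|\nabla f(\bar\x_t)-\bar\Gamma_t\|\le L|D_t|$ to obtain
\[
\frac78\nm{\bar\Gamma}^2\le\frac{2\theta}\ell+\frac{\ell\sigma^2}K+\Big(\frac12\nm{\bar\Gamma}+\sigma\sqrt{\frac\ell{2K}}+\mathsf D\Big)^2 .
\]
Since $(u+v+w)^2\le\frac32u^2+6v^2+6w^2$, we get $\nm{\bar\Gamma}^2\le8\Phi^2+12\mathsf D^2$. Hence
\[
\nm{\bar\Gamma}\le3\Phi+4\mathsf D,\qquad\sqrt\A\le\nm{\bar\Gamma}+\mathsf D\le3\Phi+5\mathsf D .
\]
Assumption~\ref{as:het} gives $|\Gamma_t(I-J)|\le|\Gamma_t-\nabla f(\bar\x_t)\mathbf 1^T|\le L|D_t|+\zeta+B\|\nabla f(\bar\x_t)\|$. Therefore
\[
\nm\Gamma\le\nm{\bar\Gamma}+\mathsf D+\zeta+B\sqrt\A\le\zeta+(1+B)(3\Phi+5\mathsf D).
\]
The hypothesis now yields $\mathsf D\le\vartheta\zeta+\nu+0.3\Phi+0.5\mathsf D$. Thus $\sqrt\A\le6\Phi+10\vartheta\zeta+10\nu$, and Cauchy--Schwarz finishes the proof.
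\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (\ref{eq:unroll}), $D=-\mathcal G\Gamma-\mathcal GZ$. We have $S_T\le\alpha$ and $h_0=\alpha\beta$. Lemma~\ref{lem:filter} and (\ref{eq:gains}) then give $L\nm D\le\ell\tau\nm\Gamma+\ell\sigma\sqrt{N_\mu}$. Apply Lemma~\ref{lem:master} with $\psi_n=\mu^n$, $\vartheta=\ell\tau$ and $\nu=\ell\sigma\sqrt{N_\mu}$. Its conditions hold because $\ell\le\beta/2$, $\ell\tau(1+B)\le1/10$ and $\tau\ge1$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:rules}}\label{sec:p2}
We work under Assumption~\ref{as:sym} with a general rule (\ref{eq:rule}). Then $S_n$ is nondecreasing and $S_n/n$ is nonincreasing. For a row vector $Y$ with $K$ entries, put $|Y|_1=\frac1K\sum_k|Y_k|\le|Y|$.

For every polynomial $g$, each diagonal entry of $g(W)$ equals $\frac1K\sum_jg(\lambda_j)$. In particular, the orthogonal projector $P$ onto the $\lambda_2$-eigenspace has a constant diagonal $\pi_0>0$. We draw two consequences.
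\begin{itemize}
\item The columns $\mathbf b_k$ of $P/\sqrt{\pi_0}$ satisfy $\|\mathbf b_k\|=1$, $\sum_k\mathbf b_k=0$ and $\sum_jw_{kj}\mathbf b_j=(1-\rho)\mathbf b_k$.
\item There is a row eigenvector $v$ for $\lambda_2$ with $|v|=1$ and $|v|_1\ge3/4$. Indeed, a standard Gaussian row vector $\xi$ has $\E|\xi P|_1=\sqrt{2\pi_0/\pi}$ and $\E|\xi P|\le\sqrt{\pi_0}$, and $\sqrt{2/\pi}>3/4$.
\end{itemize}

\begin{lemma}\label{lem:kernel}
Let $T\ge12\tau$ and $\mathcal T=\{t:\ T/4\le t\le T/2,\ (t\bmod p)\ge\lfloor p/2\rfloor\}$. Then $|\mathcal T|\ge T/16$. For $t\in\mathcal T$, $j\ge2$ and every integer $b\ge1$ with $\tau+b\le t$,
\[
\sum_{t-\tau_j-b\le s<t}g_{t,s}(\lambda_j)\ge\frac{\tau_jS_b}{12}.
\]
\end{lemma}
\begin{proof}
The interval $[T/4,T/2]$ contains at least $(T/4-1)/p-1$ disjoint blocks of $p$ consecutive integers. At least half of each block lies in $\mathcal T$. So $|\mathcal T|\ge T/8-(p+1)/2\ge T/16$.

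Let $u=\lfloor\tau_j/(2p)\rfloor$ and $m=up+(t\bmod p)$. Since $p\ge2$,
\[
\tau_j/6\le p(u+1)/3\le m\le p(u+1)\le\tau_j .
\]
For $t-m\le i<t$ we have $n(t,i)\le u$, so $\lambda_j^{n(t,i)}\ge1-u(1-\lambda_j)\ge1/2$. For each such $i$, the weights $h_{i-s}$ with $t-m-b\le s\le i$ add up to at least $S_b$. All other terms are nonnegative. The sum is therefore at least $mS_b/2$.
\end{proof}

The next lemma turns disagreement between workers into a gradient at the average model.

\begin{lemma}\label{lem:drift}
Let $H\ge\tau$ be an integer with $LHS_H\ge1$ and $T\ge2^{17}H$. For every integer $1\le b\le H$,
\[
\Err\ge\frac{c\sigma^2}K\Big(\frac1H+\frac{S_b^2}{H^2S_H^2}\sum_{j\ge2}\frac{\tau_j^2}{\tau_j+b}\Big)
\qquad\text{and}\qquad
\Err\ge\frac{c\zeta^2\tau^2}{H^2}.
\]
\end{lemma}
\begin{proof}
Take $d=1$, $x_0=0$ and $f'(x)=a(2x+|x|)$. This $f$ is $3a$-smooth, is minimized at $x_0$, and has $|f'(x)|\ge a|x|$. We use two problems with this objective:
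\begin{align*}
\text{(I)}\quad&\nabla F^{(k)}(x;\xi)=f'(x)+\sigma\xi,\quad\xi\sim N(0,1),&&a=1/(3HS_H);\\
\text{(II)}\quad&\nabla F^{(k)}(x;\xi)=f'(x)+\zeta v_k,&&a=\epsilon/(3HS_T),\quad\epsilon=2^{-15}.
\end{align*}
Both have $3a\le L$, $aTS_T\ge1$ and $\bar\Gamma_s=a(2\bar x_s+|X_s|_1)$.

Put $w_s=S_1+\dots+S_{T-1-s}$. Averaging (\ref{eq:unroll}) over workers and summing over $t<T$ gives
\[
\sum_{t<T}\E\bar x_t=-a\sum_{s<T}w_s\,\E\big[2\bar x_s+|X_s|_1\big].
\]
We have $0\le w_s\le TS_T$. Since $S_n\ge nS_T/T$ for $n\le T$, also $w_s\ge TS_T/16$ for $s\le T/2$. Hence
\[
\frac{aTS_T}{16}\sum_{s\le T/2}\E|X_s|_1\le(1+2aTS_T)\sum_{t<T}\E|\bar x_t|\le3aTS_T\sum_{t<T}\E|\bar x_t| ,
\]
and therefore
\begin{equation}\label{eq:pump}
\sqrt\A\ge\frac aT\sum_{t<T}\E|\bar x_t|\ge\frac a{48T}\sum_{s\le T/2}\E|X_s|_1 .
\end{equation}

\emph{Problem (I).} For $t\in\mathcal T$, split (\ref{eq:unroll}) as
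\[
-X_t=\Xi_t+\Pi_t+\sum_{s=t-2H}^{t-1}\Gamma_sg_{t,s}(W),\qquad\Xi_t=\sum_{s=t-2H}^{t-1}Z_sg_{t,s}(W),
\]
where $\Pi_t$ collects all terms with $s<t-2H$. The vector $\Xi_t$ is symmetric in law and independent of $\Pi_t$. Thus $\E|\Xi_t|_1\le\E|\Xi_t+\Pi_t|_1$. The matrix $g_{t,s}(W)/S_{t-s}$ is doubly stochastic. So each term of the gradient sum has $|\cdot|_1$-norm at most $3aS_{2H}|X_s|_1\le\frac2H|X_s|_1$. Each $s$ occurs for at most $2H$ values of $t$, which gives
\begin{equation}\label{eq:window}
\sum_{t\in\mathcal T}\E|\Xi_t|_1\le5\sum_{s\le T/2}\E|X_s|_1 .
\end{equation}
Every entry of $\Xi_t$ is a centered Gaussian with variance
\[
\frac{\sigma^2}K\sum_{j=1}^K\sum_{s=t-2H}^{t-1}g_{t,s}(\lambda_j)^2\ \ge\
V:=\frac{\sigma^2}K\Big(HS_H^2+\frac{S_b^2}{144}\sum_{j\ge2}\frac{\tau_j^2}{\tau_j+b}\Big).
\]
For $j=1$ we used $g_{t,s}(1)=S_{t-s}$. For $j\ge2$ we used Lemma~\ref{lem:kernel} and Cauchy--Schwarz over at most $\tau_j+b\le2H$ indices. Thus $\E|\Xi_t|_1\ge\sqrt{2V/\pi}$. With (\ref{eq:pump}), (\ref{eq:window}) and $|\mathcal T|\ge T/16$, this gives $\A\ge ca^2V$, the first claim.

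\emph{Problem (II).} Let $D_t^0=-\zeta\sum_{s<t}g_{t,s}(\lambda_2)\,v$. Then $D-D^0=-\mathcal G(f'(X))$, with $f'$ applied entrywise. We use Lemma~\ref{lem:filter} with $\Lambda_j\le2\tau S_T$; the spare factor $2$ is needed in Supplement~\ref{sec:p3}. Since $|f'(X_t)(I-J)|\le3a|D_t|$,
\[
\nm{D^0}\le2\zeta\tau S_T,\qquad\nm{D-D^0}\le6a\tau S_T\nm D\le2\epsilon\nm D .
\]
It follows that $\frac1T\sum_t|D_t-D_t^0|_1\le\nm{D-D^0}\le4\epsilon\nm{D^0}\le2^{-12}\zeta\tau S_T$. Lemma~\ref{lem:kernel} with $\lceil T/8\rceil$ in place of $b$ gives $|D_t^0|_1\ge\frac34\zeta\tau S_T/96=2^{-7}\zeta\tau S_T$ for $t\in\mathcal T$. Using $|D_t|_1\le2|X_t|_1$, we get
\[
\frac2T\sum_{t\le T/2}|X_t|_1\ge(2^{-11}-2^{-12})\,\zeta\tau S_T .
\]
Now (\ref{eq:pump}) gives $\sqrt\A\ge c\zeta\tau/H$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $H_0$ be the least positive integer with $LH_0S_{H_0}\ge1$.
\begin{itemize}
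\item[(a)] Every rule (\ref{eq:rule}) has $\Err\ge cL\Delta\min\{1,H_0/T\}$.
\item[(b)] PD-SGDM has $\Err\ge cL\Delta\min\{1,1/(\beta T)\}$ and $\Err\ge cL\Delta\min\{1,\tau/T\}$.
\end{itemize}
\end{lemma}
\begin{proof}
All problems here are noiseless. First give every worker $f(x)=Lx^2/2$, with $x_0=\sqrt{2\Delta/L}$.

(a) We have $x_t=x_0-L\sum_{s<t}S_{t-s}x_s$. For $t\le(H_0-1)/2$,
\[
L(S_1+\dots+S_t)\le\tfrac12L(H_0-1)S_{H_0-1}\le\tfrac12 .
\]
By induction, $x_0/2\le x_t\le x_0$ for these $t$, and there are at least $H_0/2$ of them.

(b) Now $x_{t+1}=(1+\mu-\eta L)x_t-\mu x_{t-1}$, with $x_{-1}=x_0$. If $\eta L\ge2(1+\mu)$, then $|x_{t+1}|\ge(1+\mu)|x_t|-\mu|x_{t-1}|$. So $|x_t|$ is nondecreasing and $\A\ge2L\Delta$, which proves both claims.

Assume from now on that $\eta L<2(1+\mu)$. The characteristic roots $r_1,r_2$ then lie in the unit disc. The Cayley--Hamilton theorem for the $t$-th power of the companion matrix gives
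\[
x_{2t}-(r_1^t+r_2^t)x_t+\mu^tx_0=0 .
\]
For $0\le t\le\frac12\min\{1/\beta,T-1\}$ we have $\mu^t\ge1/2$, so $x_0^2\le20(x_t^2+x_{2t}^2)$. Summing gives $\sum_{t<T}x_t^2\ge x_0^2\min\{1/\beta,T\}/80$. This is the first claim.

For the second claim, let $a=L/4$ and $\chi=\eta a\le1$. Define $\phi_{-1}=\phi_0=1$ and $d_{t+1}=\mu d_t-\chi\phi_t$, where $d_t=\phi_t-\phi_{t-1}$. The energy $U_t=\frac{1+\mu}2d_t^2+\chi\phi_t\phi_{t-1}$ satisfies
\[
U_{t+1}-U_t=-\tfrac\beta2(d_{t+1}+d_t)^2,\qquad U_0=\chi,\qquad
U_t\ge\tfrac12d_t^2-\chi\phi_td_t+\chi\phi_t^2\ge\tfrac\chi2\phi_t^2 .
\]
Hence $|\phi_t|\le\sqrt2$ for all $t$.

On $\R\times\R^K$, take $f^{(k)}(z,\mathbf y)=\frac a4\|\mathbf y+z\mathbf b_k\|^2$, and start at $(z_0,\mathbf 0)$ with $z_0=\sqrt{4\Delta/a}$. Each $f^{(k)}$ is $a$-smooth, and $f=\frac a4(z^2+\|\mathbf y\|^2)$. The difference $\nabla f^{(k)}-\nabla f=\frac a2(\langle\mathbf b_k,\mathbf y\rangle,z\mathbf b_k)$ has norm at most $\|\nabla f\|$. So Assumption~\ref{as:het} holds with $\zeta=0$ and $B=1$.

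By induction, worker $k$ has the model $(z_t,y_t\mathbf b_k)$ and the momentum $m_t(1,\mathbf b_k)$, with scalars that do not depend on $k$. Put $u=(z+y)/2$ and $e=(z-y)/2$. The local gradient is $au(1,\mathbf b_k)$. A local step therefore fixes $e$ and moves $u$ by the heavy-ball recursion with curvature $a$. The $i$-th mixing fixes $z$ and the momentum, and subtracts $\rho y$ from $y$. Write this amount as $2\iota_i$. By linearity, with sums over the completed mixings,
\[
e_t=\frac{z_0}2+\sum_i\iota_i,\qquad u_t=\frac{z_0}2\phi_t-\sum_i\iota_i\phi_{t-ip}.
\]
While $\sum_i|\iota_i|\le z_0/4$, we have $|y|=|u-e|\le\frac34(1+\sqrt2)z_0\le2z_0$, so the next jump has $|\iota|\le\rho z_0$. The condition thus persists through $\lfloor1/(4\rho)\rfloor$ mixings, and $e_t\ge z_0/4$ for $t\le\tau/4$.

Let $n=\min\{T,\lceil\tau/4\rceil\}$ and $w_s=S_1+\dots+S_{n-1-s}\le nS_n$. Summing $z_t=z_0-a\sum_{s<t}S_{t-s}(z_s-e_s)$ over $t<n$ gives
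\[
\sum_{t<n}(1+aw_t)z_t=nz_0+a\sum_{t<n}w_te_t\ge\frac{z_0}4\Big(n+a\sum_{t<n}w_t\Big).
\]
For $n\ge2$, $\sum_tw_t=\sum_{i=1}^{n-1}(n-i)S_i\ge S_n(n^2-1)/6\ge n^2S_n/8$. Dividing by $1+anS_n$ gives $\sum_{t<n}|z_t|\ge nz_0/32$, which also holds for $n=1$. Since $\|\nabla f(\bar\x_t)\|=a|z_t|/2$, we conclude that $\A\ge cL\Delta\,n/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $S_n\le\alpha$, we have $H_0\ge1/\ell$. Lemma~\ref{lem:det} thus gives $\Err\ge c\min\{L\Delta,\theta/\ell_*\}$. Let $H=\lceil2/\ell_*\rceil\le3/\ell_*$. If $T<2^{17}H$, this already gives $\Err\ge cL\Delta$.

Otherwise take $b=\lceil1/\beta\rceil\le2/\beta\le H$. Then $\alpha/2\le S_b\le S_H\le\alpha$, so $LHS_H\ge1$, and $H\ge\tau$. Moreover $\tau_j^2/(\tau_j+b)\ge\frac13\min\{\tau_j,\beta\tau_j^2\}$. Lemma~\ref{lem:drift} gives
\[
\Err\ge c\big(\ell_*\sigma^2/K+\ell_*^2\sigma^2N_\mu\big)\qquad\text{and}\qquad\Err\ge c\,\ell_*^2\zeta^2\tau^2 .
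\]
Averaging the three lower bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $a_i\ge0$ and $k_i>0$,
\begin{equation}\label{eq:tune}
M\le\inf_{0<\ell\le\ell_0}\Big(\frac\theta\ell+\sum_{i=1}^3a_i\ell^{k_i}\Big)\le4M,\qquad
M=\max\Big\{\frac\theta{\ell_0},\ \max_i(a_i\theta^{k_i})^{\frac1{k_i+1}}\Big\}.
\end{equation}
The upper bound follows from $\ell=\theta/M$. The lower bound holds because $(a_i\theta^{k_i})^{1/(k_i+1)}$ is a weighted geometric mean of $\theta/\ell$ and $a_i\ell^{k_i}$. Applying (\ref{eq:tune}) to $\Psi_\mu$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} proves the claim on $R_\mu$. Next define
\[
\Psi_*(\ell)=\frac\theta\ell+\frac{\ell\sigma^2}K+\frac{\ell^3\sigma^2\|\bt\|_2^2}K+\ell^2\zeta^2\tau^2 .
\]
For $\ell\le1/(20\tau)$, the choice $\beta=2\ell$ is admissible in Theorem~\ref{thm:upper} and gives $\Psi_\mu(\ell)\le2\Psi_*(\ell)$. For arbitrary $\eta$ and $\mu$, the inequality $\ell_*\le\min\{\beta,1/\tau\}$ gives $N_\mu\ge\ell_*\|\bt\|_2^2/K$, so $\Psi_\mu(\ell_*)\ge\Psi_*(\ell_*)$. Now apply (\ref{eq:tune}) to $\Psi_*$.
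\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
Let $H=\max\{H_0,\lceil\tau\rceil\}$. If $T<2^{17}H$, then $H=H_0$, and Lemma~\ref{lem:det}(a) gives $\Err\ge cL\Delta$. Otherwise Lemma~\ref{lem:drift} with $b=H$ gives
\[
\Err\ge c\Big(\frac{\sigma^2}{KH}+\frac{\sigma^2\|\bt\|_2^2}{KH^3}+\frac{\zeta^2\tau^2}{H^2}\Big).
\]
We also have $\Err\ge c\theta H$. For $H=H_0$ this is Lemma~\ref{lem:det}(a). For $H=\lceil\tau\rceil\le2\tau$ it follows from $\sigma^2/(KH)\ge\theta\tau^2/H\ge\theta H/4$. Hence $\Err\ge c\Psi_*(1/H)$ with $1/H\le1/\tau$, and (\ref{eq:tune}) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}\label{sec:p3}
Let $\mathcal L=\gamma(I-W)$ and $W_\gamma=I-\mathcal L$. For $\gamma\kappa\le1$, the eigenvalues of $\mathcal L$ lie in $[0,1]$. Let $\hat X_t$ collect the public copies. For round $i$, put
\[
Y_i=X_{ip},\qquad E_i=X_{ip}-\hat X_{ip},\qquad V_i=Y_{i+1}-Y_i .
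\]
The sum of the local updates in period $i$ is
\[
U_i=\alpha\sum_sc_{i,s}(\Gamma_s+Z_s),\qquad c_{i,s}=\sum_{t\ge s,\ \lfloor t/p\rfloor=i}\beta\mu^{t-s}.
\]
The algorithm then satisfies $E_0=0$ and
\begin{equation}\label{eq:rounds}
Y_{i+1}=Y_iW_\gamma+E_i\mathcal L-U_i,\qquad\E|E_{i+1}|^2\le(1-\delta)\,\E|V_i+E_i|^2 .
\end{equation}
Let $n=\lfloor(T-1)/p\rfloor$ and $\rn V^2=\frac pT\sum_i\E|V_i|^2$. The sum runs over $i<n$ for $U$ and $V$, and over $i\le n$ for $E$. Define $(\mathcal KE)_i=\sum_{i'<i}E_{i'}\mathcal LW_\gamma^{i-1-i'}$. On an eigenvector of $\mathcal L$ with eigenvalue $a$, this is convolution with $(a(1-a)^m)_{m\ge0}$. These weights are nonnegative with sum at most $1$, so $\mathcal K$ does not increase $\rn\cdot$.

\begin{lemma}\label{lem:comp}
If $\gamma\kappa\le\delta/8$, then $\rn E\le\frac{8\alpha}\delta\big(p\nm\Gamma+\sigma\sqrt{\min\{p,\beta p^2\}}\big)$.
\end{lemma}
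\begin{proof}
The second relation in (\ref{eq:rounds}) gives $\rn E\le\sqrt{1-\delta}\,(\rn V+\rn E)$, so $\rn E\le\frac2\delta\rn V$. Since $Y_0\mathcal L=0$, the first relation gives $V=(\mathrm{Id}-\mathcal K)(E\mathcal L-U)$. Hence $\rn V\le2\gamma\kappa\rn E+2\rn U$, an estimate in which the spectral gap does not appear. Together these imply $\rn E\le\frac8\delta\rn U$.

We have $\sum_sc_{i,s}\le p$, $\sum_ic_{i,s}\le1$ and $c_{i,s}\le\min\{1,\beta p\}$. By Cauchy--Schwarz, the gradient part of $U$ has norm at most $\alpha p\nm\Gamma$. By orthogonality and $np\le T$, its noise part has squared norm at most $\alpha^2\sigma^2p\min\{1,\beta p\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
(a) Unrolling (\ref{eq:rounds}) and adding the updates of the current period gives
\[
D_t=-(\mathcal G(\Gamma+Z))_t+(\mathcal KE)_{\lfloor t/p\rfloor},\qquad
g_{t,s}(W)=\sum_{i=s}^{t-1}\eta\mu^{i-s}W_\gamma^{\max\{n(t,i)-1,0\}} .
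\]
The exponent $0$ now occurs at most $2p$ times, and $p\le\tau_j$. So (\ref{eq:gains}) holds with $2\tau_j$ in place of $\tau_j$, for the $\tau_j$ of (\ref{eq:taucomp}). The second summand of $D$ has $\nm\cdot$-norm at most $\rn E$. Since $8p/\delta\le\tau$, Lemmas~\ref{lem:filter} and~\ref{lem:comp} give
\[
L\nm D\le3\ell\tau\nm\Gamma+2\ell\sigma\sqrt{N_\mu}+\frac{8\ell\sigma}\delta\sqrt{\min\{p,\beta p^2\}} .
\]
Communication preserves the average model. Thus Lemma~\ref{lem:master} applies with $\psi_n=\mu^n$ and $\vartheta=3\ell\tau$.

(b) For the identity, $E=0$, and the first formula of (\ref{eq:unroll}) holds with the kernel above. The matrix $W_\gamma$ is positive semidefinite with nonnegative off-diagonal entries, so it satisfies Assumptions~\ref{as:graph} and~\ref{as:sym}. We repeat Supplement~\ref{sec:p2} with $W_\gamma$ in place of $W$. The mixing enters there in four ways.
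\begin{itemize}
\item The matrix $g_{t,s}(W)/S_{t-s}$ is still doubly stochastic.
\item Lemma~\ref{lem:kernel} still holds, because lowering the exponents increases the kernel.
\item The bound $\Lambda_j\le2\tau S_T$, used for Problem (II), was checked in (a).
\item In Lemma~\ref{lem:det}(b), the jump is now $2\iota_i=\gamma\rho\,y_{(i-1)p}$. The same induction gives $|y_{(i-1)p}|\le2z_0$.
\end{itemize}
The rest of the proof is unchanged.

(c) Take $d=1$, $x_0=0$, $f^{(k)}=0$, additive $N(0,\sigma^2)$ noise, and $Q(x)=(1+s)x$ with $s=\sqrt{1-\delta}$. Let $v$ be a unit eigenvector of $I-W$ for $\kappa$. The dynamics are linear. Let $y_i$ and $\hat y_i$ be the coefficients of $Z_0v$ in $X_{ip}v$ and $\hat X_{ip}v$. Then $y_0=\hat y_0=0$ and
\[
y_{i+1}=y_i-\gamma\kappa\hat y_i-S_p\mu^{ip},\qquad\hat y_{i+1}=(1+s)y_{i+1}-s\hat y_i .
\]
Consequently
\[
\sum_{i\ge0}y_iw^i=-\frac{S_p\,w(1+sw)}{(1-\mu^pw)\,\big[(1-w)(1+sw)+\gamma\kappa(1+s)w\big]} .
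\]
The bracket equals $1$ at $w=0$. At $w=-1$ it equals $2(1-s)-\gamma\kappa(1+s)\le2\delta-\gamma\kappa<0$. So it vanishes somewhere in $(-1,0)$, where the numerator does not. Hence $\limsup|y_i|^{1/i}>1$. By independence of the samples, $\E\|D_{ip}\|_F^2\ge\sigma^2y_i^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Every $\tau_j$ is at least $8p/\delta$, so $\beta p^2/\delta^2\le\beta\|\bt\|_2^2/K$. With $\beta=2\ell$, part (a) gives $\A\le C\Psi_*(\ell)$ for $\ell\le1/(60\tau)$, and (\ref{eq:tune}) applies. For $\gamma\kappa\le\min\{2\delta,1\}$, each $\tau_j$ is at least $1/16$ of its value at $\gamma=\delta/(8\kappa)$. The identity is a $\delta$-contraction, so part (b) gives the lower bound as in Corollary~\ref{cor:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sync}}\label{sec:p4}
For plain mixing, let $P_n(\lambda)=\lambda^n$. For (\ref{eq:acc}), let $P_{-1}=P_0=1$ and $P_{n+1}=(1+\omega)\lambda P_n-\omega P_{n-1}$, and set $\tau_j=2p/\sqrt\rho$. In both cases $P_n(1)=1$.

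\begin{lemma}\label{lem:poly}
For $j\ge2$ and $s<t$, $|P_{n(t,s)}(\lambda_j)|\le7e^{-(t-s)/\tau_j}$.
\end{lemma}
\begin{proof}
We have $n(t,s)\ge(t-s)/p-1$. For plain mixing, the claim follows from $|\lambda_j|\le e^{-p/\tau_j}$. For (\ref{eq:acc}), put $\epsilon=\sqrt\rho$. Since $0\le\lambda_j\le1-\epsilon^2\le2\sqrt\omega/(1+\omega)$, the characteristic roots are $z_\pm=(1-\epsilon)e^{\pm\mathrm i\varphi}$ with $0\le\varphi\le\pi/2$. Solving the recursion gives
\[
P_n(\lambda_j)=z_+^{n+1}+(1-z_+)\sum_{i=0}^nz_+^iz_-^{n-i}.
\]
Here $|1-z_+|\le\epsilon+\varphi$, and the sum has modulus at most $(1-\epsilon)^n\min\{n+1,\pi/(2\varphi)\}$. Thus $|P_n(\lambda_j)|\le(4+\epsilon n)e^{-\epsilon n}\le4e^{-\epsilon n/2}$. The claim follows because $4\sqrt e\le7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
The impulse response of (\ref{eq:cascade}) is $h_n=\alpha\beta^r\binom{n+r-1}{r-1}\mu^n$. Let $S_n=h_0+\dots+h_{n-1}$ as before. The linear part of (\ref{eq:cascade}) commutes with the mixing, because the mixing acts in the same way on every component of the state. So the first formula of (\ref{eq:unroll}) holds with
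\[
g_{t,s}(\lambda)=S_{t-s}P_{n(t,s)}(\lambda),\qquad S_n\le\alpha\beta^r\binom{n+r-1}r .
\]
For $z=e^{-1/\tau_j}$ we have $z/(1-z)\le\tau_j$ and $1/(1-z)\le2\tau_j$. Moreover,
\[
\sum_{n\ge1}\binom{n+r-1}rz^n=\frac z{(1-z)^{r+1}},\qquad
\binom{n+r-1}rz^n\le\sum_{i<n}\binom{i+r-1}{r-1}z^i\le\frac1{(1-z)^r}.
\]
By Lemma~\ref{lem:poly}, we may take $M_j=7\alpha(2\beta\tau_j)^r$ and $\Lambda_j=\tau_jM_j$ in Lemma~\ref{lem:filter}. Since $\beta=2r\ell$, this gives $L\nm D\le\vartheta\nm\Gamma+\nu$ with
\[
\vartheta=7\ell\tau(4r\ell\tau)^r\le\frac1{10(1+B)},\qquad
\nu^2=49\,\ell^2(4r\ell)^{2r}\,\frac{\sigma^2\|\bt\|_q^q}K .
\]
Finally, $(h_n/\alpha)_{n\ge0}$ is a negative binomial distribution with mean $r\mu/\beta$. Its tails $\psi_n=1-S_n/\alpha$ therefore satisfy $\ell\sum_{n\ge1}\psi_n=\ell r\mu/\beta\le1/2$. Lemma~\ref{lem:master} completes the proof.
\end{proof}

\end{document}
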